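# Approximate representation of the Pareto frontier in strongly convex multiparty negotiations: The optimal trade-off between rounds and bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mediated negotiation, $n$ parties with private value functions and private constraints wish to learn the Pareto frontier over $m$ issues while disclosing little. We determine, up to constant factors, how many bits they must exchange. We fix $n,m\ge2$ and assume, with known constants, that the value functions are Lipschitz and strongly convex and that the constraint sets are compact, convex and linearly regular. Smoothness is not required, and local computation is not counted. Let $d=\min\{n,m\}-1$. For small $\varepsilon$, approximating the frontier within Hausdorff distance $\varepsilon$ in $r$ rounds takes on the order of $\varepsilon^{-d/(1-(1-d/m)^r)}$ bits, with constants independent of $r$. The upper bound is attained by a deterministic algorithm, and the lower bound holds for all randomized protocols. Hence the least possible communication has order $\varepsilon^{-d}$, and on the order of $\log\log(1/\varepsilon)$ rounds are necessary and sufficient to attain it. In the worst case the output alone reveals this order of information about a negotiator.

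*Keywords:* Multiparty negotiations; Decentralized methods; Communication complexity; Information disclosure; Pareto optimal solutions

## 1. Introduction

Negotiators who do not know one another's interests can easily miss efficient agreements. Decentralized methods address this difficulty by letting a neutral mediator search for Pareto optimal solutions (POSs) through repeated questions. Examples are constraint proposal methods (Ehtamo et al., 1999), improving direction methods (Ehtamo, Kettunen, & Hämäläinen, 2001) and decomposition of weighted sums (Heiskanen, 1999; Sehgal & Pal, 2005). Each round of questions takes time, and each answer gives away private information.

The work closest to ours is Lou and Wang (2016). For $n$ negotiators with strongly convex value functions on $\mathbb R^m$, they run a projected subgradient iteration for each weight vector in a grid. Their Theorem 4.1 states that the resulting set $\Theta$ and the Pareto frontier $\mathcal X_E$ satisfy

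$$\sup_{x\in\mathcal X_E}\inf_{z\in\Theta}|x-z|\le\sqrt{\frac{2Bn\mu}{\sigma}}+\sqrt{C_0\Big(1-\frac{\alpha\sigma}{n}\Big)^T+\frac{\alpha L^2}{\sigma}}.\tag{1}$$

Here $\mu$ is the mesh, $\alpha$ the step size, $T$ the number of iterations per weight, and $\sigma$ the modulus of strong convexity. The constants $B$, $L$ and $C_0$ bound the values, the subgradients and the squared initial errors. To guarantee error $\varepsilon$ through (1), one exchanges on the order of $\varepsilon^{-2n}\log(1/\varepsilon)$ real vectors. Even if all weights are treated in parallel, the number of rounds has order $\varepsilon^{-2}\log(1/\varepsilon)$.

Better bounds can be assembled from other work. The minimizer of a weighted sum is Lipschitz in the weights, so $O(\varepsilon^{-(n-1)})$ weights suffice; for smooth problems see Bergou, Diouane, and Kungurtsev (2020) and Roy, So, and Ma (2023). For one weighted sum, dimension-free communication bounds appear in Arjevani and Shamir (2015) and Lan, Lee, and Zhou (2017). In fixed dimension, cutting plane protocols need only polylogarithmically many bits and $O(\log(1/\varepsilon))$ rounds (Tsitsiklis & Luo, 1987; Vempala, Wang, & Woodruff, 2020; Ghadiri et al., 2024). For the frontier this gives $\varepsilon^{-(n-1)}$ bits times a power of $\log(1/\varepsilon)$. Alternatively, by Bronshtein (1976), each party can describe its whole function accurately enough in one message of $O(\varepsilon^{-m})$ bits. These are the best bounds we know.

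In this paper we find the optimal bound for every number of rounds. Put

$$d=\min\{n,m\}-1,\qquad q=1-\frac dm,\qquad \gamma_r=\frac{d}{1-q^r}.\tag{2}$$

We consider fixed $n,m\ge2$, Lipschitz strongly convex value functions, and compact convex constraint sets that are linearly regular. We show that the number of bits needed to reach Hausdorff error $\varepsilon$ in $r$ rounds has order $\varepsilon^{-\gamma_r}$, uniformly in $r$. In particular, $O(\varepsilon^{-d})$ bits and $O(\log\log(1/\varepsilon))$ rounds suffice.

Compared with the cutting plane bound, this removes the logarithmic factors and needs exponentially fewer rounds. When $n>m$, it lowers the power of $1/\varepsilon$ in both bounds above. Compared with (1), it also guarantees that every output point is close to a POS. Linear regularity is not assumed by Lou and Wang. It is automatic when the constraint sets coincide, and we show that without it (1) can fail. Unlike (1), our constants depend on $m$, and our algorithm requires heavy local computation.

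Several ideas are borrowed. Ward (1989) showed that convex subproblems with at most $m$ objectives determine the efficient set; we prove a version that is stable under perturbation. Recovering a quantity from residues follows Körner and Marton (1979) and Davies et al. (2021). Balancing scales across rounds is as in Brânzei and Li (2022), whose exponent for local search and Brouwer fixed points equals $\gamma_r$ with $d=m-1$. The lower bound adapts pointer chasing (Nisan & Wigderson, 1993), a version of which Assadi, Karpov, and Zhang (2019) used for a single linear program.

Section 2 sets out the model. Section 3 gives a one-round algorithm that localizes the POSs for all weights near a given one. Section 4 presents the algorithm for the whole frontier and the matching lower bound. Sections 5 and 6 contain examples and closing remarks. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

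### 2.1. Preliminaries on multiparty negotiations

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$, and $d_H$ for the Hausdorff distance. The negotiation problem is

$$\text{minimize }(f_1(x),\dots,f_n(x))\quad\text{subject to }x\in X=\bigcap_{i=1}^nX_i .$$

Its set of POSs, a subset of $\mathbb R^m$, is the Pareto frontier $\mathcal X_E$. We fix public parameters $n,m\ge2$, $\sigma,L,R>0$ and $\kappa\ge1$, and consider all instances with the following properties.

* **(A1)** Each $X_i\subseteq R\mathbb B$ is closed and convex, and $X\neq\emptyset$. Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and on $X_i$ it is $\sigma$-strongly convex and $L$-Lipschitz.
* **(A2)** $\operatorname{dist}(x,X)\le\kappa\max_i\operatorname{dist}(x,X_i)$ for all $x\in\mathbb R^m$.

Condition (A1) is the setting of Lou and Wang (2016). Condition (A2) is linear regularity (Bauschke & Borwein, 1996). It holds with $\kappa=1$ if the sets coincide, and with $\kappa=2R/\rho$ if $X$ contains a ball of radius $\rho$ (Appendix A).

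The letters $c,C,\varepsilon_0$ denote positive constants that depend only on the public parameters. They may change from line to line, but **never depend on $r$ or $\varepsilon$**. For the algorithms and their analysis we take $\sigma=L=1$. This is achieved by passing to $\sigma L^{-2}f_i(Lx/\sigma)$ and $(\sigma/L)X_i$. Since $d\le\gamma_r\le m$, the rescaling affects only constants.

Let $\Delta_n$ be the unit simplex. For $\omega\in\Delta_n$, let $\hat x(\omega)$ be the unique minimizer on $X$ of $f_\omega=\sum_i\omega_if_i$. It is standard that $\mathcal X_E=\hat x(\Delta_n)$; see Lou and Wang (2016, Lemma 2.1).

We remove the constraints by an exact penalty. The function $\tilde f_i(x)=\min_{y\in X_i}\{f_i(y)+|x-y|\}$ is convex and 1-Lipschitz, and it equals $f_i$ on $X_i$. Define

$$\phi_i^\omega(x)=\omega_i\tilde f_i(x)+\kappa\operatorname{dist}(x,X_i)+\tfrac12\kappa^2\operatorname{dist}(x,X_i)^2,\qquad G_\omega(x)=\sum_{i=1}^n\phi_i^\omega(x)-f_\omega(\hat x(\omega)).$$

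These functions are finite and convex, and negotiator $i$ knows $\phi_i^\omega$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Assume (A1) and (A2) with $\sigma=L=1$. For $\omega,\omega'\in\Delta_n$ and $x\in\mathbb R^m$:*

*(i) $G_\omega(x)\ge\frac14|x-\hat x(\omega)|^2$ and $G_\omega(\hat x(\omega))=0$;*

*(ii) $|\hat x(\omega)-\hat x(\omega')|\le|\omega-\omega'|_1$;*

*(iii) $G_{\omega'}(x)\le2G_\omega(x)+4|\omega-\omega'|_1^2$.*

We also use two classical results.

**Lemma 2.2.** *(i) (Bronshtein, 1976; see Guntuboyina & Sen, 2013, Theorem 3.2.) Consider the convex $M$-Lipschitz functions on $[-\Lambda,\Lambda]^m$ that vanish at $0$. For $0<\delta\le1$, this class contains a $\delta$-net in the uniform norm whose members can be indexed by $C(m,\Lambda,M)\,\delta^{-m/2}$ bits.*

*(ii) (John, 1948.) If $Z\subset\mathbb R^m$ is compact and convex with nonempty interior, its inscribed ellipsoid $b+J\mathbb B$ of largest volume satisfies $Z\subseteq b+mJ\mathbb B$.*

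### 2.2. Problem formulation

Negotiator $i$ knows $(f_i,X_i)$, and the mediator knows only the public parameters. All parties follow the protocol, and negotiators communicate only with the mediator.

* In a *round*, the mediator sends a bit string to each negotiator, and then all negotiators reply simultaneously. Each message comes from a prefix-free set determined by the earlier communication and any random coins.
* After $r$ rounds the mediator outputs a nonempty finite set $\Theta\subset\mathbb R^m$. The *cost* is the worst-case total number of bits sent in both directions. Local computation is free, and all maps are measurable.
* A deterministic protocol has *error $\varepsilon$* if $d_H(\Theta,\mathcal X_E)\le\varepsilon$ on every instance. A randomized protocol, with shared or private coins, must achieve this with probability at least $2/3$ on every instance.

We use the Hausdorff distance because the one-sided error in (1) can be made small with no communication, by outputting a fine net of $R\mathbb B$. Our questions are how small the cost can be for given $r$ and $\varepsilon$, and how much private information must be disclosed.

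## 3. Localizing Pareto optimal solutions

### 3.1. Windows

The sublevel sets of a nonsmooth function can be very thin, so we track them by ellipsoids. Let $\Gamma=2m+2n\kappa^2(R+1)^2$, and note that $\Gamma\ge8$. An invertible affine map $A:\mathbb R^m\to\mathbb R^m$ is an *$(\omega,h)$-window* if

$$G_\omega\le\Gamma h^2\ \text{ on }A(\mathbb B),\qquad\{G_\omega\le h^2\}\subseteq A(\Gamma\mathbb B).\tag{3}$$

By Lemma 2.1(i), $A(\mathbb B)$ then lies within $2\sqrt\Gamma h\le\Gamma h$ of $\hat x(\omega)$. Therefore

$$|A(0)-\hat x(\omega)|\le\Gamma h,\qquad |A(y)-A(y')|\le\Gamma h|y-y'|.\tag{4}$$

The identity is an $(\omega,1)$-window for every $\omega$. Indeed, on $\mathbb B$ we have $G_\omega\le(R+1)+\frac32n\kappa^2(R+1)^2\le\Gamma$, and $\{G_\omega\le1\}\subseteq(R+2)\mathbb B$.

### 3.2. A decentralized refinement algorithm

Inside a window, each negotiator splits its function into a linear part and a convex remainder. The remainder is replaced by its Lipschitz envelope and encoded through Lemma 2.2(i). The individual slopes may be huge. Their sum is bounded, however, so it can be recovered from residues. Put $\Lambda=11\Gamma$ and $M=400m\Gamma^2$.

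---

**Algorithm 1** Window refinement.

**Input:** A weight $\omega$, scales $0<h'\le h$, and an $(\omega,h)$-window $A$, all known to every party. Set $\eta=(h'/h)^2$, $\theta=\eta/(3nm\Lambda)$ and $P=2\lceil\Gamma/\theta+n\rceil+1$.

1. Negotiator $i$ forms $g_i=h^{-2}\phi_i^\omega\circ A$, takes the least-norm $v_i\in\partial g_i(0)$, and defines
$$\psi_i(y)=g_i(y)-g_i(0)-\langle v_i,y\rangle,\qquad\psi_i^M(y)=\min_w\{\psi_i(w)+M|y-w|\},$$
$$\chi_i(y)=h^{-1}\big(\tilde f_i(A(y))-\tilde f_i(A(0))\big).$$
2. Negotiator $i$ sends the indices of net functions $\hat\psi_i,\hat\chi_i$ within $\eta/(3n)$ of $\psi_i^M,\chi_i$ on $[-\Lambda,\Lambda]^m$. It also sends $\lfloor v_i/\theta\rfloor$ modulo $P$, coordinate by coordinate.
3. The mediator adds the residues modulo $P$, takes the representative in $(-P/2,P/2)^m$, and multiplies it by $\theta$ to obtain $\hat v$.
4. For any desired $\omega'\in\Delta_n$ with $|\omega'-\omega|_1\le h$, the mediator forms
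$$\hat g(y)=\sum_i\hat\psi_i(y)+\langle\hat v,y\rangle+\sum_i\frac{\omega_i'-\omega_i}{h}\hat\chi_i(y),$$
$$Z=\operatorname{conv}\Big\{y\in\Lambda\mathbb B:\hat g(y)\le\min_{\Lambda\mathbb B}\hat g+3\eta\Big\},$$
and finds the largest ellipsoid $b+J\mathbb B$ inscribed in $Z$, with $J$ symmetric positive definite.

**Output:** The map $A'(y)=A(b+\frac12Jy)$.

---

The replies do not depend on $\omega'$, so one exchange serves every nearby weight. Appendix B proves the following guarantee.

**Theorem 3.1.** *Assume (A1) and (A2) with $\sigma=L=1$. In Algorithm 1 each negotiator sends at most $C(h/h')^m$ bits. For every $\omega'\in\Delta_n$ with $|\omega'-\omega|_1\le h$, the output $A'$ is well defined and is an $(\omega',h')$-window.*

The new window has the same constant $\Gamma$ as the old one, so the step can be repeated without accumulating losses.

## 4. Approximate representation of the Pareto frontier

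### 4.1. Relations with subproblems having few objectives

Let $\Sigma$ be the set of weights in $\Delta_n$ with at most $m$ nonzero entries. It is a finite union of $d$-dimensional faces, and it equals $\Delta_n$ when $n\le m$. When $n>m$, the corresponding subproblems describe the boundary of the frontier (Ward, 1989; see also Gebken, Peitz, & Dellnitz, 2018). We need to recover the interior from inexact boundary data.

For $S\subseteq\{1,\dots,n\}$ with $|S|=m+1$, let $\Delta_S$ be the face of weights supported in $S$. Its relative boundary $\partial\Delta_S\subseteq\Sigma$ is a topological $(m-1)$-sphere. For a continuous map $y:\Sigma\to\mathbb R^m$, let $\operatorname{Fill}(y)$ consist of $y(\Sigma)$ and all other points about which some restriction $y|_{\partial\Delta_S}$ has nonzero winding number. The next lemma is proved in Appendix C.

**Lemma 4.1.** *Under (A1), every continuous $y:\Sigma\to\mathbb R^m$ satisfies*
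$$d_H(\operatorname{Fill}(y),\mathcal X_E)\le\max_{\omega\in\Sigma}|y(\omega)-\hat x(\omega)|.$$

### 4.2. Discretization of the weights

For $0<h\le1$, fix a maximal subset $\Omega(h)\subseteq\Sigma$ with pairwise $\ell_1$ distances at least $h$. Every point of $\Sigma$ is at distance less than $h$ from $\Omega(h)$. A volume comparison on each face gives $|\Omega(h)|\le Ch^{-d}$. For $0<\varepsilon\le1$, put $h_*=\varepsilon/(2\Gamma+2)$ and

$$h_k=\min\Big\{1,\ 2^{r-k}h_*^{(1-q^k)/(1-q^r)}\Big\},\qquad k=0,\dots,r.\tag{5}$$

Then $1=h_0\ge h_1\ge\dots\ge h_r=h_*$.

### 4.3. A frontier generating algorithm

---

**Algorithm 2** Frontier generation in $r$ rounds.

**Input:** The error $\varepsilon$ and the number of rounds $r$.

**Initialization:** Assign the identity window to each weight in $\Omega(1)$.

1. For $k=1,\dots,r$, skipping any $k$ with $h_k=1$:
   * The mediator forwards the replies of the preceding round, if any, so that every negotiator can compute the current windows.
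   * In a single round, the parties run Algorithm 1 with $(h,h')=(h_{k-1},h_k)$ for all $\omega\in\Omega(h_{k-1})$.
   * Each $\omega'\in\Omega(h_k)$ receives its window from a nearest $\omega\in\Omega(h_{k-1})$, with ties broken by a fixed rule.
2. Let $A_\lambda$, $\lambda\in\Omega(h_*)$, be the final windows. The mediator defines on $\Sigma$
$$y(\omega)=\frac{\sum_\lambda p_\lambda(\omega)A_\lambda(0)}{\sum_\lambda p_\lambda(\omega)},\qquad p_\lambda(\omega)=\max\{0,h_*-|\omega-\lambda|_1\}.$$

**Output:** A maximal $(\varepsilon/2)$-separated subset $\Theta$ of $\operatorname{Fill}(y)$.

---

The first half of the main result is proved in Appendix D.

**Theorem 4.1.** *Fix $n,m\ge2$ and assume (A1) and (A2). There are constants $C,\varepsilon_0>0$, depending only on $n,m,\sigma,L,R,\kappa$, such that for all $r\ge1$ and $0<\varepsilon\le\varepsilon_0$, Algorithm 2 uses at most $r$ rounds and at most*
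$$C\varepsilon^{-\gamma_r}\ \text{ bits},\qquad\gamma_r=\frac{d}{1-(1-d/m)^r},\quad d=\min\{n,m\}-1,$$
*and returns a finite set $\Theta$ with $d_H(\Theta,\mathcal X_E)\le\varepsilon$.*

### 4.4. Optimality

The second half says that no protocol does better. We write $I(\cdot\,;\cdot)$ for mutual information in bits. The proof is in Appendix E.

**Theorem 4.2.** *Fix $n,m\ge2$, $\sigma,L,R>0$ and $\kappa\ge1$. There are constants $c,\varepsilon_0>0$, depending only on these parameters, such that the following hold for $0<\varepsilon\le\varepsilon_0$ on the class defined by (A1) and (A2).*

*(i) For every $r\ge1$, every randomized $r$-round protocol with error $\varepsilon$ has cost at least $c\varepsilon^{-\gamma_r}$, even if the mediator's messages are free.*

*(ii) There is a distribution on instances, with only $f_1$ random, under which the output of every protocol with error $\varepsilon$ satisfies $I(f_1;\Theta)\ge c\varepsilon^{-d}$.*

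*Both statements remain true if the value functions are restricted to be smooth and all $X_i$ equal one public ball.*

#### 4.4.1. The number of rounds

Let $r_\varepsilon=\lceil\log_{1/q}\ln(1/\varepsilon)\rceil$.

**Corollary 4.1.** *Under (A1) and (A2), with fixed parameters and small $\varepsilon$, the least cost of a protocol with error $\varepsilon$ has order $\varepsilon^{-d}$. Algorithm 2 attains this order in $r_\varepsilon$ rounds. For each fixed $C_1$, every such protocol of cost at most $C_1\varepsilon^{-d}$ needs at least $r_\varepsilon-O(1)$ rounds.*

To see this, write
$$\varepsilon^{-\gamma_r}=\varepsilon^{-d}\exp\big(\gamma_r\,q^r\ln(1/\varepsilon)\big).$$
For $r=r_\varepsilon$ the exponential is at most $e^m$. Conversely, by Theorem 4.2(i), a cost of at most $C_1\varepsilon^{-d}$ forces $q^r\ln(1/\varepsilon)$ to be bounded.

#### 4.4.2. Privacy

With $r=r_\varepsilon$, the transcript of Algorithm 2 has at most $C\varepsilon^{-d}$ bits. Under any prior, an observer of all messages therefore gains at most that much information about the negotiators. By Theorem 4.2(ii), even a trusted party that announced only the answer would disclose the same order of information in the worst case. This guarantee limits the amount disclosed; it does not protect any particular feature of a value function.

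The negotiators may also share secret randomness, as in Lou and Wang (2016). They can then encrypt their replies with one-time pads and carry out the mediator's computations themselves. All message lengths are fixed in advance, so the mediator learns nothing. The negotiators still see one another's replies.

## 5. Examples

**Example 5.1.** Table 1 lists the power of $1/\varepsilon$ in the communication bounds. The two earlier methods carry additional logarithmic factors, and the first of them counts real vectors rather than bits.

**Table 1.** Communication exponents.

| $(n,m)$ | Bound (1) | Grid and cutting planes | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $r_\varepsilon$ rounds |
|---|---|---|---|---|---|---|
| $(2,2)$ | 4 | 1 | 2 | 4/3 | 8/7 | 1 |
| $(3,4)$ | 6 | 2 | 4 | 8/3 | 16/7 | 2 |
| $(5,2)$ | 10 | 4 | 2 | 4/3 | 8/7 | 1 |
| $(6,3)$ | 12 | 5 | 3 | 9/4 | 27/13 | 2 |

**Example 5.2.** Condition (A2) cannot simply be dropped. Let $n=m=2$ and $f_1=f_2=\frac12|x-(2,0)|^2$. For $a,b\in[0,1]$, let $X_1$ and $X_2$ be the segments from $0$ to $(1,a)$ and to $(1,b)$. Then (A1) holds with $\sigma=1$ and $L=R=2$. The frontier is $\{(1,a)\}$ if $a=b$, and $\{0\}$ otherwise.

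A deterministic protocol of bounded cost has finitely many transcripts. Hence two instances $(a,a)$ and $(b,b)$ with $a\ne b$ share a transcript, and $(a,b)$ produces it too. No such protocol has error below $1/2$.

The same family shows that (1) can fail for distinct constraint sets. On this family $B$, $L$ and $C_0$ are uniformly bounded for the starting point $(1,0)$. We may therefore fix $\mu,\alpha,T$ so that the right side of (1) is below $1/2$ throughout. Take $a=0$. For $b=0$, all iterates of the method of Lou and Wang equal $(1,0)$. The finitely many iterates are continuous in $b$, so the left side of (1) tends to $1$ as $b\downarrow0$. The step that fails is the last inequality of their display (10), which needs the averaged iterate to lie in $X$.

## 6. Conclusion

For fixed numbers of parties and issues, and under (A1) and (A2), the communication needed to approximate the Pareto frontier in $r$ rounds has order $\varepsilon^{-\gamma_r}$. Neither randomization nor smoothness improves this order. After $r_\varepsilon$ rounds, the cost matches the worst-case information content of the answer. We have not optimized the constants or the local computation, and the output points are only guaranteed to be within $\varepsilon$ of feasibility. The sharp dependence on $n$ and $m$, and value functions that are merely convex, are left for future work.

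## Appendix A. Proof of Lemma 2.1

(i) Let $y$ be the projection of $x$ on $X$, and let $s=|x-y|$. By (A2), the penalty terms sum to at least $s+s^2/2$. Also
$$\sum_i\omega_i\tilde f_i(x)\ge f_\omega(y)-s\ge f_\omega(\hat x(\omega))+\tfrac12|y-\hat x(\omega)|^2-s.$$
Thus $G_\omega(x)\ge\frac12(s^2+|y-\hat x(\omega)|^2)\ge\frac14|x-\hat x(\omega)|^2$. The equality at $\hat x(\omega)$ follows from the definition.

(ii) Let $h=|\omega-\omega'|_1$. The function $G_{\omega'}-G_\omega$ is $h$-Lipschitz. Adding the strong convexity inequalities for $f_\omega$ and $f_{\omega'}$ at their minimizers gives $|\hat x(\omega)-\hat x(\omega')|^2\le h|\hat x(\omega)-\hat x(\omega')|$.

(iii) By the same Lipschitz bound and (i),
$$G_{\omega'}(x)\le G_\omega(x)-G_\omega(\hat x(\omega'))+h|x-\hat x(\omega')|\le G_\omega(x)+2h\sqrt{G_{\omega'}(x)}.$$
The last term is at most $\frac12G_{\omega'}(x)+2h^2$, and (iii) follows. □

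We also verify the remark after (A2). Suppose $x_0+\rho\mathbb B\subseteq X$ and $t=\max_i\operatorname{dist}(x,X_i)>0$. If $x_i$ is the projection of $x$ on $X_i$, then $(\rho x+tx_0)/(\rho+t)$ is a convex combination of $x_i$ and $x_0+\rho(x-x_i)/t$. This point therefore lies in every $X_i$. Its distance from $x$ is at most $t(t+2R)/(t+\rho)\le2Rt/\rho$.

## Appendix B. Proof of Theorem 3.1

**Step 1: the messages.** Put $g=h^{-2}G_\omega\circ A$ and $v=\sum_iv_i\in\partial g(0)$. Since $0\le g\le\Gamma$ on $\mathbb B$, we have $|v|\le\Gamma$. Each $\psi_i$ is convex and nonnegative with $\psi_i(0)=0$, and $\sum_i\psi_i=g-g(0)-\langle v,\cdot\rangle$. Hence

$$0\le\psi_i\le2\Gamma\quad\text{on }\mathbb B.\tag{6}$$

The function $\psi_i^M$ is convex and $M$-Lipschitz, and $0\le\psi_i^M\le\psi_i$. The function $\chi_i$ is convex, and it is $\Gamma$-Lipschitz by (4). Both vanish at $0$, so Lemma 2.2(i) applies. The indices and residues take at most $C\eta^{-m/2}+m\lceil\log_2P\rceil\le C(h/h')^m$ bits.

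Each coordinate of $\sum_i\lfloor v_i/\theta\rfloor$ has absolute value at most $\Gamma/\theta+n<P/2$. The mediator therefore recovers this sum exactly, and $|\hat v-v|\le n\sqrt m\,\theta\le\eta/(3\Lambda)$.

**Step 2: the new weight.** Put $g'=h^{-2}G_{\omega'}\circ A$. For some number $\beta$,
$$g'=\sum_i\psi_i+e+\beta,\qquad e(y)=\langle v,y\rangle+\sum_i\frac{\omega'_i-\omega_i}{h}\chi_i(y),$$
and $e$ is $2\Gamma$-Lipschitz. Lemma 2.1(iii) gives $g'\le2g+4$ and $g\le2g'+4$.

Let $y_0\in\Gamma\mathbb B$ be the zero of $g$. If $g(y)\le6$, then $g((y+5y_0)/6)\le1$, and (3) gives $|y|\le11\Gamma$. Thus

$$g'\le3\Gamma\ \text{ on }\mathbb B,\qquad\{g'\le1\}\subseteq\Lambda\mathbb B.\tag{7}$$

**Step 3: the envelopes.** Let $g^M=\sum_i\psi_i^M+e+\beta$, so that $g^M\le g'$. We claim that for each $y\in\Lambda\mathbb B$ there is a point $y^\circ$ with

$$g'(y^\circ)+30m\Gamma|y-y^\circ|\le g^M(y).\tag{8}$$

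Let $w_i$ attain the minimum defining $\psi_i^M(y)$. Put $t_i=|y-w_i|$, $t=\max_it_i$ and $y^\circ=y/(1+t)$. The point $y/(1+t_i)$ is a convex combination of $w_i$ and a point of $\mathbb B$, with weight $t_i/(1+t_i)$ on the latter. Moreover, $\psi_i$ is nondecreasing along rays from $0$. By (6),
$$\psi_i(y^\circ)\le\psi_i\Big(\frac y{1+t_i}\Big)\le\psi_i(w_i)+2\Gamma t_i=\psi_i^M(y)-(M-2\Gamma)t_i.$$
Sum over $i$, and use $|y-y^\circ|\le\Lambda t$ and the Lipschitz bound on $e$. This gives
$$g'(y^\circ)\le g^M(y)-\Big(\frac{M-2\Gamma}{\Lambda}-2\Gamma\Big)|y-y^\circ|.$$
The coefficient in parentheses is at least $30m\Gamma$, which proves (8).

**Step 4: the new window.** By (8), $g^M\ge0$ on $\Lambda\mathbb B$. By (7), this ball contains the zero $y_1$ of $g'$. Thus $\min_{\Lambda\mathbb B}g^M=0$. By Step 1, $|\hat g+\beta-g^M|\le\eta$ on $\Lambda\mathbb B$.

Consequently, the set whose convex hull is $Z$ contains $\{g'\le\eta\}$ and is contained in $\{g^M\le5\eta\}$. Put $W=\{g'\le5\eta\}$, a compact convex set, and $s=\eta/(6m\Gamma)$. By (8),
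$$\{g'\le\eta\}\subseteq Z\subseteq W+s\mathbb B.$$

By (7) and convexity, $\{g'\le\eta\}$ contains $(1-\lambda)y_1+\lambda\mathbb B$, where $\lambda=\eta/(3\Gamma)=2ms$. So $Z$ has nonempty interior, and by Lemma 2.2(ii) the set $mJ\mathbb B$ contains a translate of $2ms\mathbb B$. Symmetry and convexity give $s\mathbb B\subseteq\frac12J\mathbb B$. Hence
$$b+\tfrac12J\mathbb B+s\mathbb B\subseteq b+J\mathbb B\subseteq W+s\mathbb B.$$
Comparing support functions yields $b+\frac12J\mathbb B\subseteq W$. That is, $G_{\omega'}\le5h'^2$ on $A'(\mathbb B)$. Finally,
$$\{G_{\omega'}\le h'^2\}=A(\{g'\le\eta\})\subseteq A(b+mJ\mathbb B)=A'(2m\mathbb B).$$
Since $\Gamma\ge\max\{5,2m\}$, the map $A'$ is an $(\omega',h')$-window. □

## Appendix C. Proof of Lemma 4.1

The map $\hat x$ is continuous by Lemma 2.1(ii), whose proof does not use (A2). We first show that $\operatorname{Fill}(\hat x)=\mathcal X_E$.

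If $\hat x|_{\partial\Delta_S}$ has nonzero winding number about $x$, then its continuous extension $\hat x|_{\Delta_S}$ takes the value $x$. Thus $\operatorname{Fill}(\hat x)\subseteq\mathcal X_E$.

Conversely, let $x=\hat x(\omega^*)\notin\hat x(\Sigma)$, so that $n>m$. By optimality there are $\xi_i^0\in\partial f_i(x)$ and a vector $\nu$ in the normal cone of $X$ at $x$ such that $\sum_i\omega_i^*\xi_i^0+\nu=0$. Put $\xi_i=\xi_i^0+\nu$. Then $\sum_i\omega_i^*\xi_i=0$, and
$$f_i(x')\ge f_i(x)+\langle\xi_i,x'-x\rangle\qquad(x'\in X).$$
By Carathéodory's theorem, there is a set $S$ of size $m+1$ such that $V(\omega)=\sum_{i\in S}\omega_i\xi_i$ has a zero in $\Delta_S$. For $\omega\in\partial\Delta_S$ we have $\hat x(\omega)\ne x$, and therefore

$$\langle V(\omega),\hat x(\omega)-x\rangle\le f_\omega(\hat x(\omega))-f_\omega(x)<0.\tag{9}$$

In particular $V$ has no zero on $\partial\Delta_S$. It is injective on the affine hull of $\Delta_S$, since otherwise a line of zeros would meet $\partial\Delta_S$. So $V$ is an affine bijection onto $\mathbb R^m$ with its zero inside $\Delta_S$, and $-V|_{\partial\Delta_S}$ has winding number $\pm1$ about $0$. By (9), the straight-line homotopy from $-V$ to $\hat x-x$ avoids $0$ on $\partial\Delta_S$. Hence $x\in\operatorname{Fill}(\hat x)$.

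Now let $\delta=\max_\Sigma|y-\hat x|$ and take any $x\in\mathbb R^m$. If $x$ lies on a segment $[\hat x(\omega),y(\omega)]$ with $\omega\in\Sigma$, it is within $\delta$ of both $\mathcal X_E$ and $\operatorname{Fill}(y)$. Otherwise the straight-line homotopy from $\hat x$ to $y$ avoids $x$. All the winding numbers then agree, so $x$ belongs to both sets or to neither. □

## Appendix D. Proof of Theorem 4.1

By Theorem 3.1 and induction, after stage $k$ each $\omega\in\Omega(h_k)$ has an $(\omega,h_k)$-window. The map $y$ is continuous because its denominator is positive on $\Sigma$. If $p_\lambda(\omega)>0$, then (4) and Lemma 2.1(ii) give
$$|A_\lambda(0)-\hat x(\omega)|\le(\Gamma+1)h_*=\varepsilon/2.$$
Thus $|y-\hat x|\le\varepsilon/2$ on $\Sigma$, and Lemma 4.1 gives $d_H(\operatorname{Fill}(y),\mathcal X_E)\le\varepsilon/2$. In particular $\operatorname{Fill}(y)$ is bounded. So $\Theta$ is finite and $d_H(\Theta,\mathcal X_E)\le\varepsilon$.

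In an executed stage, $h_k$ equals the second term in (5), and $h_{k-1}$ is at most its own second term. Since $m-d=mq$,

$$m(1-q^k)-(m-d)(1-q^{k-1})=d.\tag{10}$$

The replies in stage $k$ therefore have total length at most
$$Ch_{k-1}^{-d}\Big(\frac{h_{k-1}}{h_k}\Big)^m\le C\,2^{m-d}\,2^{-d(r-k)}h_*^{-\gamma_r}.$$
As $d\ge1$, the sum over $k$ is at most $Ch_*^{-\gamma_r}$. Forwarding multiplies the cost by at most $n+1$. Finally, $h_*^{-\gamma_r}\le(2\Gamma+2)^m\varepsilon^{-\gamma_r}$. □

## Appendix E. Proof of Theorem 4.2

We perturb quadratic functions at $K$ scales. Perturbations at one scale are the usual source of entropy lower bounds (Guntuboyina & Sen, 2013). Here successive scales belong to different negotiators, and each scale decides which part of the next one meets the frontier.

**Step 1: the instances.** Write $\mathbb R^m=\mathbb R^d\times\mathbb R^{m-d}$, and call the two components horizontal and vertical. Let $X_i=2\mathbb B$. Let $e_i$ be the $i$th coordinate vector for $i\le d$, and let $e_i=0$ for $d<i\le n$. Define
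$$f_1(x)=\tfrac12|x-e_1|^2-b_{\rm odd}(x),\qquad f_i(x)=\tfrac12|x-e_i|^2-b_{\rm even}(x)\quad(i\ge2).$$
Here $b_{\rm odd}$ and $b_{\rm even}$ are smooth, and their gradients and Hessians have norm at most $1/10$ everywhere.

Each $f_i$ is $\frac12$-strongly convex on $\mathbb R^m$ and 4-Lipschitz on $2\mathbb B$. With $t=\min\{R/2,L/(8\sigma)\}$, the functions $2\sigma t^2f_i(x/t)$ and the sets $2t\mathbb B$ satisfy (A1) and (A2). This rescaling changes $\varepsilon$ by a constant factor, so we work with the unscaled instances.

For a weight $\omega$, put $u=(\omega_1,\dots,\omega_d)$. This vector ranges over $\{u\ge0:\sum_ju_j\le1\}$. The unconstrained minimizer of $f_\omega$ is the unique solution of

$$x=(u,0)+u_1\nabla b_{\rm odd}(x)+(1-u_1)\nabla b_{\rm even}(x).\tag{11}$$

It lies in $2\mathbb B$, so it equals $\hat x(\omega)$.

Let $x,x'$ solve (11) for $u,u'$, and write $x-x'=(u-u',0)+\xi$. Then $|\xi|\le\frac1{10}|x-x'|+\frac15|u-u'|$, which gives $|\xi|\le\frac13|u-u'|$. Hence *the vertical distance between two POSs is at most half their horizontal distance*.

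**Step 2: random perturbations.** Let $0<s_k\le1$ for $k=1,\dots,K$, with $s_{k+1}\le s_k/16$. Put
$$\delta_k=\frac{2^{k-K}}{96m},\qquad a_k=c_0\delta_k^3s_k,$$
where $c_0=c_0(m)\le1$ is chosen below.

At level $k$, tile $\mathbb R^m$ by cubes of side $s_k$, indexed by $\mathbb Z^m$, and shift the tiling uniformly at random. Give each cube $Q$ a *tilt* $T_Q$, uniform in $[-1,1]^{m-d}$. All shifts and tilts are independent. Let $\mathcal T_k$ denote the array of tilts at level $k$.

Take a smooth $\zeta_k:\mathbb R^m\to[0,1]$ supported in $(-\frac12,\frac12)^m$ and equal to $1$ on $[-\frac12+\delta_k,\frac12-\delta_k]^m$. It can be chosen with gradient at most $C(m)/\delta_k$ and Hessian at most $C(m)/\delta_k^2$. On a level-$k$ cube $Q$ with center $x_Q$, set
$$b_k(x)=a_k\,\zeta_k\Big(\frac{x-x_Q}{s_k}\Big)\big\langle(0,T_Q),x-x_Q\big\rangle.$$
Then $b_k$ is smooth, and its gradient and Hessian are bounded by $C(m)c_0\delta_k$. Let $b_{\rm odd}$ and $b_{\rm even}$ be the sums of the $b_k$ over odd and even $k$. Since $\sum_k\delta_k\le1$, a choice of $c_0$ independent of $K$ gives the bounds required in Step 1.

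We always take
$$s_K=\bar\varepsilon:=96d(96m)^3\varepsilon/c_0,\qquad\text{so that}\quad a_K=96d\varepsilon.$$
We choose $\varepsilon_0$ so that $\bar\varepsilon\le1$.

**Step 3: a random point of the frontier.** Draw $u$ uniformly from $[\frac1{4d},\frac1{2d}]^d$, independently of the shifts, the tilts and the protocol's coins. Put $w_k=u_1$ for odd $k$ and $w_k=1-u_1$ for even $k$. Then $\frac1{4d}\le w_k\le1$. Starting from $z_0=0$, let $Q_k$ be the level-$k$ cube containing $(u,z_{k-1})$, and set
$$z_k=z_{k-1}+w_ka_kT_{Q_k}.$$

Let $E$ be the event that, for every $k$, the point $(u,z_{k-1})$ is at distance at least $2\delta_ks_k$ from $\partial Q_k$. This point is independent of the level-$k$ shift. Therefore $\Pr(E^c)\le\sum_k4m\delta_k\le1/12$.

Since $a_{k+1}\le a_k/2$, we have $|z_K-z_{k-1}|_\infty\le2a_k<\delta_ks_k$. On $E$, the point $(u,z_K)$ thus lies in the interior of the part of each $Q_k$ where the cutoff equals $1$. There $\nabla b_k=(0,a_kT_{Q_k})$, so $(u,z_K)$ solves (11). Hence $(u,z_K)\in\mathcal X_E$ on $E$.

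**Step 4: a correct output reveals the last tilt.** All $\sigma$-fields below are generated by functions of the shifts, tilts and coins. For such a field $\mathcal F$, let $D_Q(\mathcal F)$ be the total variation distance between the conditional law of $T_Q$ given $\mathcal F$ and the uniform law. We claim that if $\mathcal F$ determines $\Theta$, the shifts and $\mathcal T_1,\dots,\mathcal T_{K-1}$, then

$$\mathbb E\,D_{Q_K}(\mathcal F)\ge\tfrac12.\tag{12}$$

With probability at least $2/3-1/12=7/12$, the output is correct and $E$ occurs. Choose by a fixed rule a point $(\tilde u,\tilde z)\in\Theta$ minimizing $|\tilde u-u|$. On the event just described, $|\tilde u-u|\le\varepsilon$, and some POS lies within $\varepsilon$ of $(\tilde u,\tilde z)$. That POS is within $2\varepsilon$ of $(u,z_K)$ horizontally, and hence within $\varepsilon$ vertically by Step 1. So $|\tilde z-z_K|\le2\varepsilon$.

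It follows that $T_{Q_K}$ lies in a ball of radius $2\varepsilon/(w_Ka_K)\le1/12$. Both this ball and $Q_K$ are determined by $\mathcal F$ and $u$. The uniform law gives the ball probability at most $1/12$, as one sees from a single coordinate. Thus $7/12\le1/12+\mathbb E\,D_{Q_K}(\mathcal F)$, which is (12).

We also need an information inequality. Suppose $\mathcal T_k$ is independent of a field $\mathcal E$, and $\mathcal F$ is generated by $\mathcal E$ and a random variable $Y$. Pinsker's inequality, the independence of the tilts and the chain rule give

$$\sum_{Q\text{ of level }k}\mathbb E\,D_Q(\mathcal F)^2\le\sum_QI(T_Q;Y\mid\mathcal E)\le I(\mathcal T_k;Y\mid\mathcal E).\tag{13}$$

**Step 5: proof of (ii).** Take $K=1$, so that only $f_1$ is random. Let $\mathcal F$ be generated by the shift and $\Theta$. For each cube $Q$ we have $\Pr(Q_1=Q\mid\mathcal F)\le(4d\bar\varepsilon)^d$. By (12), Jensen's inequality, (13) and data processing,
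$$\tfrac14\le\mathbb E\,D_{Q_1}(\mathcal F)^2\le(4d\bar\varepsilon)^d\,I(\mathcal T_1;\Theta\mid\text{shift})\le(4d\bar\varepsilon)^d\,I(f_1;\Theta).$$
This proves (ii).

From now on, suppose the replies have total length at most $N$. For fixed coins they take at most $2^N$ values, and they determine $\Theta$. Hence $I(f_1;\Theta)\le N$, and for any number of rounds

$$N\ge c\,\bar\varepsilon^{-d}.\tag{14}$$

**Step 6: one round uncovers one level.** Take $K=r+1$. Regard negotiator 1 as one side, holding the odd arrays, and the other negotiators as a second side, holding the even arrays. Let $\mathcal F_k$ be generated by all coins, all shifts, the arrays $\mathcal T_1,\dots,\mathcal T_{k-1}$ and the replies of the first $k-1$ rounds. Put $\tau_k=\mathbb E\,D_{Q_k}(\mathcal F_k)$. Then $\tau_1=0$, and $\tau_{r+1}\ge1/2$ by (12). We prove that for $1\le k\le r$,

$$\tau_{k+1}\le\tau_k+\sqrt{\pi_kN},\qquad\pi_k=(4d)^m\,\frac{s_{k+1}^m}{a_k^{m-d}}.\tag{15}$$

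For fixed coins and shifts, each reply depends only on its sender's arrays and on the replies of earlier rounds. The inputs that produce a given sequence of replies therefore form a product set. Consequently the arrays of the two sides are conditionally independent given $\mathcal F_k$.

Let $Y$ be the round-$k$ replies of the side holding $\mathcal T_k$, and let $Y'$ be those of the other side. Given $\mathcal F_k$, the pair $(\mathcal T_k,Y)$ is independent of $(\mathcal T_{k+1},Y')$. Let $\mathcal H$ be generated by $\mathcal F_k$ and $Y'$. Since $\mathcal F_{k+1}$ is generated by $\mathcal H$, $\mathcal T_k$ and $Y$, we obtain
$$D_Q(\mathcal H)=D_Q(\mathcal F_k)\ \text{ at level }k,\qquad D_Q(\mathcal F_{k+1})=D_Q(\mathcal H)\ \text{ at level }k+1.$$

Condition on $\mathcal H$ and $u$. Then $Q_k$ and $z_{k-1}$ are fixed, and $D_{Q_{k+1}}(\mathcal H)$ is a $[0,1]$-valued function of $T_{Q_k}$. Replacing $T_{Q_k}$ by a fresh uniform vector $T^*$ changes its conditional expectation by at most $D_{Q_k}(\mathcal F_k)$. Hence
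$$\tau_{k+1}\le\tau_k+\mathbb E\,D_{Q^*}(\mathcal H),$$
where $Q^*$ is the level-$(k+1)$ cube containing $(u,z_{k-1}+w_ka_kT^*)$.

Given $\mathcal H$ alone, this point has density at most $(4d)^d(2d/a_k)^{m-d}$. So $\Pr(Q^*=Q\mid\mathcal H)\le\pi_k$ for each $Q$. Apply (13) at level $k+1$ to the replies of the first $k$ rounds, with $\mathcal E$ generated by the coins, the shifts and $\mathcal T_1,\dots,\mathcal T_k$. This gives
$$\mathbb E\,D_{Q^*}(\mathcal H)^2\le\pi_k\sum_Q\mathbb E\,D_Q(\mathcal F_{k+1})^2\le\pi_kN,$$
and (15) follows.

**Step 7: proof of (i).** If $\bar\varepsilon^{\gamma_r-d}>(16\cdot8^m)^{-(m-d)}$, then (14) already gives $N\ge c\bar\varepsilon^{-\gamma_r}$. Otherwise choose
$$s_{k+1}=8^{-m(r-k)}\,\bar\varepsilon^{(1-q^k)/(1-q^r)},\qquad k=0,\dots,r.$$
Then $s_1\le1$ and $s_K=\bar\varepsilon$. For $1\le k\le r$,
$$\frac{s_{k+1}}{s_k}=8^m\bar\varepsilon^{\,q^{k-1}(1-q)/(1-q^r)}\le8^m\bar\varepsilon^{(\gamma_r-d)/(m-d)}\le\frac1{16},$$
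as Step 2 requires. Also $a_k$ equals $8^{-(r-k)}s_k$ times a constant depending only on $m$. Using (10) and $m-d-md\le-1$, we get
$$\pi_k\le C\,8^{(m-d-md)(r-k)}\bar\varepsilon^{\gamma_r}\le C\,8^{-(r-k)}\bar\varepsilon^{\gamma_r}.$$
Summing (15) over $k$ gives $\frac12\le C\sqrt{N\bar\varepsilon^{\gamma_r}}$, with $C$ independent of $r$.

In both cases $N\ge c\bar\varepsilon^{-\gamma_r}$. Since $\bar\varepsilon/\varepsilon$ is constant and $\gamma_r\le m$, we conclude that $N\ge c\varepsilon^{-\gamma_r}$. □
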